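\documentclass[11pt,reqno]{amsart}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tW}{\tilde{\mathcal{W}}}
\newcommand{\tM}{\tilde{M}}
\newcommand{\bT}{\bar{T}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Monotone potentials on the space of positive transition measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 53B12; Secondary 60J10, 94A17}
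\keywords{information geometry, positive transition measures, Bregman divergences, Markov embeddings, information monotonicity}

\begin{abstract}
Nakajima extended the dually flat structure of Markov chains to the space of positive transition measures by means of one particular potential function. We ask which other potentials are compatible with data processing. We consider families of convex $C^2$ potentials in the expectation parameters, one for each strongly connected aperiodic graph, and determine all families whose Bregman divergences are monotone under lumping and invariant under Markov embeddings. Up to linear terms, each is a non-negative multiple of the negative conditional entropy plus a jointly convex monotone divergence between the two marginals of the edge measure. Every $C^2$ divergence of this kind occurs. Among these families, the multiples of Nakajima's potential are the only ones that are also invariant under a natural larger class of embeddings.
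\end{abstract}
\maketitle

\section{Introduction}
The transition probabilities on a directed graph form a dually flat manifold $\W$ (Nagaoka \cite{Nagaoka}). Nakajima \cite{Nakajima} enlarged it to the space $\tW$ of \emph{positive transition measures}, that is, of positive edge weights with Perron--Frobenius root one. The expectation parameters of $\tW$ are all the positive probability distributions $\eta$ on the edges. The two marginals $\eta_\bullet$ and $\eta^\bullet$ of $\eta$ agree exactly on $\W$. The geometry of $\tW$ is defined by a potential $\bar\vp$, chosen so that its Bregman divergence is an $F$-divergence. A second extension $\hat\vp$ of Nagaoka's potential, due to Konno, is recorded in \cite[Remark 3.6]{Nakajima}, and it is proposed in \cite[\S4.1]{Nakajima} that information monotonicity and Markov embeddings should explain the statistical meaning of the theory. This leads us to the following question: \emph{which potentials on $\tW$ have an information monotone Bregman divergence?}

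For probability distributions the answer is rigid. Chentsov's theorem \cite{Chentsov} singles out the Fisher metric, and Amari \cite{Amari} studied the divergences that are both $F$-divergences and Bregman divergences. Without assuming decomposability, Jiao, Courtade, No, Venkat and Weissman \cite[Theorem 4]{Jiao} proved that, on three or more letters, a Bregman divergence invariant under sufficient statistics is a multiple of the KL-divergence; see also \cite{Harremoes}. For Markov chains, Wolfer and Watanabe \cite{WW} introduced Markov embeddings and showed that they preserve Nagaoka's divergence. We know of no earlier classification on $\tW$.

We answer the question for convex $C^2$ potentials in the expectation parameters, given simultaneously on all strongly connected aperiodic graphs. No decomposability is assumed. Up to linear terms, the monotone potentials are exactly
$$
\Phi(\eta)=c\,\hat\vp(\eta)+\Delta(\eta_\bullet,\eta^\bullet),
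$$
where $c\ge0$ and $\Delta$ is an arbitrary jointly convex monotone $C^2$ divergence of probability distributions (Theorem \ref{thm:main}). Thus the divergence along $\W$ is forced up to a constant, while the freedom transverse to $\W$ is a whole class of classical divergences. These now play the role of potentials. The two known potentials are
$$
(c,\Delta)=(1,0)\ \longmapsto\ \hat\vp,\qquad (c,\Delta)=(1,\KL)\ \longmapsto\ \bar\vp .
$$
Neither convexity nor aperiodicity can be omitted (Remark \ref{rem:sharp}).

Markov embeddings therefore do not characterize Nakajima's geometry. However, $\tW$ admits embeddings that are not available on $\W$, and we show that a monotone family invariant under these is a multiple of $\bar\vp$, up to linear terms (Theorem \ref{thm:unique}). Some of the other monotone potentials also have a direct statistical meaning. They appear, in a different language, in the large deviation rate functions of Dembo, M\"orters and Sheffield \cite{DMS} for Markov chains indexed by random trees. Using a lemma from that paper, we identify their Bregman divergences with relative entropy rates of critical branching processes. The potential $\bar\vp$ belongs to Poisson offspring (Proposition \ref{prop:tree}).

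The plan of the paper is the following. In \S2 we fix the setting and construct monotone potentials. In \S3 we prove that there are no others. In \S4 we treat the larger class of embeddings and the branching processes, and \S5 contains some comments.

\section{Positive transition measures and Markov embeddings}
Unless stated otherwise, a \emph{graph} $G=(X,E)$ is a finite, strongly connected, aperiodic directed graph, with loops allowed. The complete graph $K_X$ has $E=X\times X$, and $|X|=1$ is permitted. The product $G\times K_A$ has the edges $((x,i),(y,j))$ with $(x,y)\in E$ and $i,j\in A$. We write $\Pcal(X)$ for the set of strictly positive distributions on $X$.

Let $\tW(G)$ be the set of positive functions $f$ on $E$ whose matrix has Perron--Frobenius root one. Let $\mu_f\in\Pcal(X)$ be the left eigenvector, and let $\W(G)\subset\tW(G)$ consist of the stochastic matrices. For $\eta\in\tM(G):=\Pcal(E)$ put
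$$
\eta_x=\sum_y\eta_{xy},\qquad \eta^y=\sum_x\eta_{xy},\qquad \eta_\bullet=(\eta_x)_x,\qquad \eta^\bullet=(\eta^y)_y .
$$
By \cite[Lemma 3.3]{Nakajima}, which needs only strong connectivity, the map
$$
\bT:\tW(G)\to\tM(G),\qquad (\bT f)_{xy}=\mu_f(x)f(x,y),
$$
is a diffeomorphism. For $\eta=\bT f$ we have $\eta^\bullet=\mu_f$ and $f(x,y)=\eta_{xy}/\eta^x$. The row sums of $f$ are $R_f(x)=\eta_x/\eta^x$. Functions of $f$ are identified with functions of $\eta$.

A \emph{potential} is a convex $C^2$ function $\Phi$ on $\tM(G)$. We extend it to all positive vectors by homogeneity of degree one, and put $\theta(f)=\nabla\Phi(\bT f)\in\R^E$. Then
\begin{equation}\label{eq:support}
\la\theta(f),\bT f\ra=\Phi(f),\qquad \la\theta(f),\zeta\ra\le\Phi(\zeta)\quad\text{for all }\zeta>0,
\end{equation}
and the Bregman divergence is $\D(f,g)=\la\theta(f)-\theta(g),\bT f\ra\geq0$. Adding a linear function to $\Phi$ does not change $\D$. The potentials in \cite{Nakajima} are
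$$
\hat\vp(\eta)=\sum_{(x,y)\in E}\eta_{xy}\log\frac{\eta_{xy}}{\eta_x},\qquad
\bar\vp(\eta)=\hat\vp(\eta)+\KL(\eta_\bullet,\eta^\bullet).
$$
The function $\hat\vp$ is continuous on the closed orthant, and its gradient is $\log(f(x,y)/R_f(x))$. Its Bregman divergence $\hat\D(f,g)$ is the sum of the KL-divergences between the normalized rows of $f$ and $g$, with weights $\eta_x$. By \cite[Theorem 3.4]{Nakajima}, the Bregman divergence of $\bar\vp$ is the $F$-divergence
\begin{equation}\label{eq:F}
\D_F(f,g)=\sum_{(x,y)\in E}\mu_f(x)f(x,y)F\Big(\frac{g(x,y)}{f(x,y)}\Big)
\end{equation}
with $F(t)=-\log t+t-1$.

Let $G'=(X',E')$ be another graph, and let $\kappa:X'\to X$ map $E'$ onto $E$. We use $\kappa^*$ and $\kappa_*$ for pull-back and push-forward, both on vertices and on edges. Following \cite{WW}, a \emph{Markov embedding} over $\kappa$ is a positive function $\Lambda$ on $E'$ such that $\Lambda(y,\cdot)$ sums to one over $\kappa^{-1}(x')$ whenever $(\kappa y,x')\in E$. It acts by
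\begin{equation}\label{eq:act}
(\Lambda f)(y,y')=\Lambda(y,y')f(\kappa y,\kappa y').
\end{equation}
The matrices $\Lambda f$, as $\Lambda$ varies, are those that lump to $f$. Summing the eigenvector equation of $\Lambda f$ over the fibers of $\kappa$ gives
$$
\Lambda f\in\tW(G'),\qquad \kappa_*\bT(\Lambda f)=\bT f,\qquad R_{\Lambda f}=\kappa^*R_f .
$$

\begin{dfn}
A family $\Phi=(\Phi_G)$ of potentials, one for each graph, is \emph{monotone} if, for all Markov embeddings $\Lambda,\Lambda'$ over the same $\kappa$ and all $f,g\in\tW(G)$,
\begin{equation}\label{eq:mono}
\D(\Lambda'f,\Lambda g)\ge\D(f,g),\qquad\text{with equality if }\Lambda'=\Lambda .
\end{equation}
\end{dfn}

\begin{dfn}
A \emph{convex divergence} is a family of jointly convex $C^2$ functions $\Delta$ on $\Pcal(X)\times\Pcal(X)$, one for each finite set $X$, with the following properties. First, $\Delta(q,q)=0$. Second, for every surjection $\kappa$ we have $\Delta(p,q)\ge\Delta(\kappa_*p,\kappa_*q)$, with equality if $p/q$ is constant on the fibers of $\kappa$. We allow $\Delta=0$.
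\end{dfn}

Examples are the Csisz\'ar divergences with $C^2$ generator and the R\'enyi divergences of order in $(0,1)$.

\begin{prop}\label{prop:suff}
If $c\ge0$ and $\Delta$ is a convex divergence, then $\Phi=c\hat\vp+\Delta(\eta_\bullet,\eta^\bullet)$ is a monotone family.
\end{prop}
\begin{proof}
Both terms are convex. For the first term,
$$
\hat\D(\Lambda'f,\Lambda g)=\hat\D(f,g)+\la\log(\Lambda'/\Lambda),\bT(\Lambda'f)\ra ,
$$
and the last pairing is a non-negative combination of KL-divergences. Let $\Phi^0$ be the second term and $\theta^0$ its gradient. The function $\eta\mapsto\Phi^0_{G'}(\eta)-\Phi^0_G(\kappa_*\eta)$ is non-negative. It vanishes at $\bT(\Lambda g)$, because $R_{\Lambda g}$ is constant on fibers. Hence its gradient vanishes there, that is, $\theta^0(\Lambda g)=\kappa^*\theta^0(g)$. So $\Phi^0$ satisfies \eqref{eq:mono} with equality for all $\Lambda,\Lambda'$.
\end{proof}

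\begin{exam}\label{ex:csiszar}
Let $\Delta(p,q)=\sum_xq_xI(p_x/q_x)$, where $I$ is $C^2$, $I''>0$ and $I(1)=0$. Then
$$
\D(f,g)=c\,\hat\D(f,g)+\sum_x\mu_f(x)\big\{I(R_f)-I(R_g)-I'(R_g)(R_f-R_g)\big\}(x).
$$
The Hessian of $\Phi$ is
$$
c\sum_{x,y}\eta_{xy}\Big(d\log\frac{f(x,y)}{R_f(x)}\Big)^2+\sum_x\mu_f(x)I''(R_f(x))\,(dR_f(x))^2 ,
$$
which is positive definite on $\tM(G)$ when $c>0$. For $c=1$ we obtain an infinite-dimensional family of monotone dually flat structures on $\tW$, all extending Nagaoka's.
\end{exam}

\section{The classification of monotone potentials}
We fix a monotone family $\Phi$. We first determine how $\theta$ transforms under Markov embeddings. We then show that $\Phi-c\hat\vp$ depends only on the marginals.

Aperiodicity enters through the following lemma, which says that a path in $G$ can be steered by a chain on a complete graph.

\begin{lem}\label{lem:track}
Let $G=(X,E)$ be a graph and $\sigma:A\to X$ a map from a finite set. Let $f$ be an irreducible non-negative matrix on $A$ with Perron--Frobenius root one, such that $f(i,j)>0$ implies $(\sigma i,\sigma j)\in E$. Let $f_n\in\tW(K_A)$ tend to $f$, and let $\Lambda_n$ be Markov embeddings over $G\times K_A\to K_A$. Assume that, whenever $f(i,j)>0$, the distribution $\Lambda_n((x,i),(\cdot,j))$ tends to $\delta_{\sigma j}$ if $(x,\sigma j)\in E$, and to the uniform distribution on the successors of $x$ otherwise. Then
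$$
\mu_{\Lambda_nf_n}\to\sum_i\mu_f(i)\,\delta_{(\sigma i,i)} .
$$
In particular, $\bT(\Lambda_nf_n)$ tends to the image of $\bT f$ under $i\mapsto(\sigma i,i)$.
\end{lem}
\begin{proof}
The matrices $\Lambda_nf_n$ converge to some $h$. A limit point $m$ of their left eigenvectors satisfies $mh=m$ and has $A$-marginal $\mu_f$. Take $v>0$ with $fv=v$. Then $h((x,i),(y,j))v(j)/v(i)$ is a stochastic matrix with invariant measure $m(x,i)v(i)$. The set $C=\{(\sigma i,i)\}$ is closed for this chain.

Choose $\ell$ such that any two vertices of $G$ are joined by a path of length $\ell$. Given $(x,i)$, take a path $i=i_0,\dots,i_\ell$ of $f$, and a path of length $\ell$ in $G$ from $x$ to $\sigma i_\ell$. With positive probability the chain follows these two paths until it enters $C$. Hence all states outside $C$ are transient, and $m$ is carried by $C$.
\end{proof}

We shall use two kinds of maps $\kappa:G'\to G$:
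\begin{enumerate}
\item[(a)] surjections with $E'=(\kappa\times\kappa)^{-1}(E)$, such as $G\times K_A\to G$ or any surjection between complete graphs;
\item[(b)] projections $H\times K_A\to K_A$, where $|A|$ exceeds the number of vertices of $H$ by at least two.
\end{enumerate}

\begin{lem}\label{lem:natural}
If $\kappa$ is of kind \textup{(a)} or \textup{(b)} and $\Lambda$ is a Markov embedding over $\kappa$, then $b(g):=\theta(\Lambda g)-\kappa^*\theta(g)$ does not depend on $g$.
\end{lem}
\begin{proof}
Fix $f$ and $g$. The points $\bT(\Lambda'f)$, as $\Lambda'$ varies, form the subset of $\tM(G')$ given by the linear equations
$$
\sum_{y'\in\kappa^{-1}(x')}\eta_{yy'}=\eta^yf(\kappa y,x')
$$
(compare the mixture leaves in \cite[\S6]{WW}). By \eqref{eq:mono}, the function $\D(\cdot,\Lambda g)$ on this set is minimal at $\Lambda f$. Its gradient there is $\theta(\Lambda f)-\theta(\Lambda g)$. Thus for every $\Lambda'$,
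$$
\la\theta(\Lambda f)-\theta(\Lambda g),\bT(\Lambda'f)\ra=\D(\Lambda f,\Lambda g)=\D(f,g)=\la\kappa^*(\theta(f)-\theta(g)),\bT(\Lambda'f)\ra .
$$
So $b(f)-b(g)$ is orthogonal to $\bT(\Lambda'f)$. Subtracting this relation for two points $g,g'$, we find that $a=b(g)-b(g')$ is orthogonal to $\bT(\Lambda'f)$ for all $\Lambda'$ and all $f$. We show that $a=0$.

(a) If $|X|=1$, then $\tW(G)$ is a point and there is nothing to prove. Let $|X|\ge2$. Take $\Lambda'(y,y')=\lambda(\kappa y,y')$, where $\lambda(x,\cdot)$ is a distribution on each fiber. With $\eta=\bT f$ we have $\mu_{\Lambda'f}(y')=\sum_x\eta_{x,\kappa y'}\lambda(x,y')$. Hence $\bT(\Lambda'f)$ is polynomial in $\lambda$, and the orthogonality persists when $\lambda$ has zero entries.

Let $\iota$ be a section of $\kappa$, and let $\lambda(x,\cdot)$ be the point mass at $\iota x'$ on the fiber over $x'$. Then $\la a,\iota_*\eta\ra=0$ for every $\eta$. So $a$ vanishes on all edges, except possibly those $(y_1,y_2)$ with $y_1\ne y_2$ and $\kappa y_1=\kappa y_2=x_0$. For such an edge take $\iota x_0=y_1$, and change only $\lambda(x_0,\cdot)$ on the fiber over $x_0$, to the point mass at $y_2$. The vertex $y_1$ keeps positive mass, since an edge enters $x_0$ from another vertex. Therefore $(y_1,y_2)$ is the only exceptional edge with positive mass, and $a(y_1,y_2)=0$.

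(b) Write $H=(X,E)$ and let $\sigma:A\to X$ be onto. The graph $(\sigma\times\sigma)^{-1}(E)$ on $A$ is strongly connected. Apply Lemma \ref{lem:track} to all $f$ with this support. It shows that $a$ vanishes on every edge $((\sigma i,i),(\sigma j,j))$. Since $|A|\ge|X|+2$, every edge $((x,i),(y,j))$ with $i\ne j$ has this form for some $\sigma$.

For an edge $((x,i),(y,i))$, choose $\sigma$ with $\sigma i=x$, and let $f$ have the same support as before with the loops removed. Choose the sequences in Lemma \ref{lem:track} so that $f_n(j,j)/f_n(i,i)\to0$ for $j\neq i$, and $\Lambda_n((x,i),(\cdot,i))\to\delta_y$. Divide $\la a,\bT(\Lambda_nf_n)\ra=0$ by $f_n(i,i)$ and let $n\to\infty$. This gives $\mu_f(i)\,a((x,i),(y,i))=0$.
\end{proof}

\begin{lem}\label{lem:log}
There is a constant $c\ge0$ such that, for every graph $G$, the vector $\theta(w)-c\log w$ does not depend on $w\in\W(G)$.
\end{lem}
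\begin{proof}
All derivatives below are taken at zero. Let $S=\{\pm1\}$, and define $u_t\in\W(K_S)$ by $u_t(i,j)=(1+tj)/2$. Put $\gamma=\partial_t\theta(u_t)$. The bijection $i\mapsto-i$ exchanges $u_t$ and $u_{-t}$, so Lemma \ref{lem:natural} gives $\gamma(-i,-j)=-\gamma(i,j)$. Hence $\gamma(i,j)=c'i+cj$ for some constants $c,c'$.

Let $w\in\W(G)$, and let $s:E\to(-1,1)$ satisfy $\sum_yw(x,y)s(x,y)=0$ for all $x$. Put $w_t=w(1+ts)$. Take $A=S\times B$ with $|B|=|X|+2$, and lift $u_t$ to $u_t'=u_t/|B|\in\W(K_A)$. On an edge of $G\times K_A$ from $(x,i,k)$ to $(y,j,l)$ define
$$
\Lambda_1=\frac{1+js(x,y)}{2|B|},\qquad \Lambda_2=w(x,y)\big(1+js(x,y)\big).
$$
These are Markov embeddings over the projections to $G$ and to $K_A$, respectively, and $\Lambda_1w=\Lambda_2u_0'$. Summing over $(j,l)$ shows that $\Lambda_2u_t'$ lumps to $w_t$ under the projection to $G$.

Let $f_\tau$ be any smooth curve in $\tW(G)$ with $f_0=w$, and put $\eta=\bT f_\tau$. We use the symmetry of the Hessian, then Lemma \ref{lem:natural}, then the symmetry again:
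\begin{align*}
\la\partial_t\theta(\Lambda_2u_t'),\partial_\tau\bT(\Lambda_1f_\tau)\ra
&=\la\partial_\tau\theta(\Lambda_1f_\tau),\partial_t\bT(\Lambda_2u_t')\ra\\
&=\la\partial_\tau\theta(f_\tau),\partial_t\bT w_t\ra
=\la\partial_t\theta(w_t),\partial_\tau\eta\ra .
\end{align*}
By Lemma \ref{lem:natural} we also have $\partial_t\theta(\Lambda_2u_t')=c'i+cj$. So the left side is the $\tau$-derivative of
$$
c'\sum_y\Big(\sum_x\eta_{xy}s(x,y)\Big)\frac{\eta_y}{\eta^y}+c\sum_{x,y}\eta_{xy}s(x,y).
$$
Put $\bar s(y)=\sum_x\mu_w(x)w(x,y)s(x,y)/\mu_w(y)$. Since $\eta_y=\eta^y$ at $\tau=0$, we obtain
\begin{equation}\label{eq:dtheta}
\partial_t\theta(w_t)(x,y)=(c+c')s(x,y)+c'\big(\bar s(x)-\bar s(y)\big).
\end{equation}
Indeed, the two sides have the same pairing with every vector of total mass zero, and both are orthogonal to $\bT w$ (the left side by homogeneity).

Now take $G=K_S$, $w=u_0$ and $s(x,y)=xy/2$, so that $\bar s=0$. Let $\Lambda=(1+js(x,y))/2$ over the first projection $\kappa:K_{S\times S}\to K_S$. Then $\Lambda w_t=(\Lambda w)(1+t\kappa^*s)$, and the function $\bar s$ for this curve is $(y,j)\mapsto j/4$. Comparing \eqref{eq:dtheta} for the two curves by Lemma \ref{lem:natural}, we get $c'=0$.

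Thus $\partial_t\theta(w_t)=c\,\partial_t\log w_t$ in every direction tangent to the convex set $\W(G)$. Finally, $c=\la\gamma,\partial_t\bT u_t\ra\ge0$ by convexity.
\end{proof}

Subtracting a linear function from each $\Phi_G$, we assume from now on that $\theta(w)=c\log w$ on $\W(G)$. Put $\Phi^0=\Phi-c\hat\vp$ and let $\theta^0$ be its gradient, so that $\theta^0=0$ on $\W(G)$. Evaluating $b$ at a stochastic matrix gives $b=c\log\Lambda$ in Lemma \ref{lem:natural}. Hence, for $\kappa$ of kind (a) or (b),
\begin{equation}\label{eq:nat}
\theta^0(\Lambda f)=\kappa^*\theta^0(f),\qquad \Phi^0(\Lambda f)=\Phi^0(f).
\end{equation}

A generic $f$ has no non-trivial lumping, so \eqref{eq:nat} does not directly restrict $\Phi^0$ near $f$. The next lemma is the main step. It uses convexity and an auxiliary state of small mass.

\begin{lem}\label{lem:cross}
Let $f\in\tW(K_X)$ and $\theta^0=\theta^0(f)$. For all $v,v',y,z\in X$,
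$$
C_f(y,z):=\theta^0_{vz}-\theta^0_{vy}-\theta^0_{v'z}+\theta^0_{v'y}=0 .
$$
\end{lem}
\begin{proof}
We may assume $y\ne z$. Put $\eta=\bT f$ and $Y=X\sqcup\{*\}$, and extend vectors and matrices from $X$ to $Y$ by zero. Let $\kappa_y:Y\to X$ fix $X$ and send $*$ to $y$. Write $f_y=f(y,\cdot)$ and $d_y=\delta_*-\delta_y$. For $m\in\Pcal(Y)$ define
$$
\zeta_y(\ep,m)=\eta+\ep\,d_y\otimes f_y+\ep\,m\otimes d_y .
$$
This matrix is positive when $\ep>0$ and $m(*)$ are small. Its column sums are $\mu_f+\ep d_y$. If the columns $y$ and $*$ are merged, its row $x\in Y$ becomes $(\mu_f+\ep d_y)(x)f(\kappa_yx,\cdot)$. Hence $\zeta_y(\ep,m)=\bT(\Lambda f)$ for a Markov embedding $\Lambda$ over $\kappa_y$. By \eqref{eq:nat} and the explicit form of $\hat\vp$, as $\ep\to0$,
\begin{equation}\label{eq:limit}
\Phi(\zeta_y)\to\Phi(\eta),\qquad \theta(\zeta_y)|_{X\times X}\to\theta(f).
\end{equation}
The same holds with $z$ in place of $y$.

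\smallskip\noindent\emph{Step 1: an inequality.}
Let $\ep\to0$ and $m\to\delta_v$. By \eqref{eq:nat},
$$
0\le\D(\zeta_y,\zeta_z)=\la\kappa_y^*\theta^0-\kappa_z^*\theta^0,\zeta_y\ra+c\,\hat\D(\zeta_y,\zeta_z).
$$
Only edges containing $*$ contribute to the first term, which equals
$$
\ep(\theta^0_{vy}-\theta^0_{vz})+\ep\sum_xf(y,x)(\theta^0_{yx}-\theta^0_{zx})+o(\ep).
$$
In a row $x\in X$, corresponding entries of $\zeta_y$ and $\zeta_z$ have ratio $1+O(\ep)$. So these rows contribute $O(\ep^2)$ to $\hat\D$. The row $*$ contributes
$$
\ep\sum_xf(y,x)\log\frac{f(y,x)/R_f(y)}{f(z,x)/R_f(z)}+o(\ep).
$$
With $\theta=\theta(f)$, we conclude that
$$
\theta^0_{vz}-\theta^0_{vy}\le\sum_xf(y,x)(\theta_{yx}-\theta_{zx}).
$$
Add the same inequality for $(v',z,y)$ in place of $(v,y,z)$. This proves the case $\beta=1$ of
\begin{equation}\label{eq:beta}
C_f(y,z)\le\beta\,Q_f(y,z),\qquad Q_f(y,z):=\sum_x\big(f(y,x)-f(z,x)\big)(\theta_{yx}-\theta_{zx}).
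\end{equation}

\smallskip\noindent\emph{Step 2: inserting a midpoint.}
Suppose that \eqref{eq:beta} holds with some $\beta>0$ for all $X,f,v,v',y,z$. We show that it holds with $\beta/2$. Put
$$
d=\tfrac12(d_y+d_z),\qquad m_\ep=\mu_f+\ep d,\qquad \eta_\ep=\tfrac12\big(\zeta_y(\ep,m_\ep)+\zeta_z(\ep,m_\ep)\big).
$$
The column sums of $\eta_\ep$ are $m_\ep$. Hence $h=\bT^{-1}\eta_\ep$ has the rows
$$
h_x=f_x+\ep d\quad(x\in X),\qquad h_*=\tfrac12(f_y+f_z)+\ep d .
$$
In particular $h_y-h_*=h_*-h_z=\frac12(f_y-f_z)$. Applying \eqref{eq:beta} on $K_Y$ twice,
$$
C_h(y,z)=C_h(y,*)+C_h(*,z)\le\beta\big(Q_h(y,*)+Q_h(*,z)\big)=\tfrac\beta2\,Q_h(y,z).
$$
Since $h_y-h_z=f_y-f_z$ vanishes at $*$, the two outer expressions involve only entries of $\theta^0(h)$ and $\theta(h)$ on $X\times X$. By Step 3 below, $\vartheta_\ep:=\theta(h)|_{X\times X}$ tends to $\theta(f)$. Then also $\theta^0(h)|_{X\times X}\to\theta^0(f)$. Letting $\ep\to0$ gives \eqref{eq:beta} with $\beta/2$.

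By iteration $C_f(y,z)\le0$. Exchanging $v$ and $v'$ gives $C_f(y,z)=0$.

\smallskip\noindent\emph{Step 3: convergence of $\vartheta_\ep$.}
Let $\zeta\in\tM(K_X)$. Apply \eqref{eq:support} on $K_Y$ to the matrices built from $\zeta$ as $\zeta_y$ was built from $\eta$, and use \eqref{eq:limit}. This gives
\begin{equation}\label{eq:minor}
\la\vartheta_\ep,\zeta\ra\le\Phi(\zeta),
\end{equation}
and by homogeneity the same holds for every positive $\zeta$ on $X\times X$.

For fixed $\ep'$ and $m$ we have $\Phi(\eta_\ep)\ge\la\theta(\zeta_y(\ep',m)),\eta_\ep\ra$. Letting first $\ep\to0$ and then $\ep'\to0$, we get $\liminf\Phi(\eta_\ep)\ge\Phi(\eta)$. On the other hand, $2\eta_\ep-\eta$ is the midpoint of $\zeta_y(2\ep,m_\ep)$ and $\zeta_z(2\ep,m_\ep)$. So $\limsup\Phi(2\eta_\ep-\eta)\le\Phi(\eta)$ by convexity and \eqref{eq:limit}. Therefore
$$
\la\vartheta_\ep,\eta\ra=2\Phi(\eta_\ep)-\la\theta(h),2\eta_\ep-\eta\ra\ge2\Phi(\eta_\ep)-\Phi(2\eta_\ep-\eta)\ge\Phi(\eta)-o(1).
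$$
Together with \eqref{eq:minor} for $\zeta=\eta+t\xi$, this gives
$$
\limsup_{\ep\to0}\la\vartheta_\ep,\xi\ra\le\frac{\Phi(\eta+t\xi)-\Phi(\eta)}{t}
$$
for every $\xi\in\R^{X\times X}$ and all small $t>0$. Let $t\to0$, and apply the result to $\xi$ and $-\xi$. We get $\vartheta_\ep\to\theta(f)$.
\end{proof}

\begin{thm}\label{thm:main}
A family $(\Phi_G)$ of convex $C^2$ potentials, indexed by all strongly connected aperiodic graphs, is monotone if and only if there are $c\ge0$ and a convex divergence $\Delta$ such that, for every $G$,
\begin{equation}\label{eq:main}
\Phi_G(\eta)=c\,\hat\vp(\eta)+\Delta(\eta_\bullet,\eta^\bullet)+(\text{a linear function of }\eta).
\end{equation}
The pair $(c,\Delta)$ is unique. The restriction of $\D$ to $\W(G)$ is $c$ times Nagaoka's divergence.
\end{thm}
\begin{proof}
Sufficiency is Proposition \ref{prop:suff}. Let $\Phi$ be monotone and normalized as above.

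\smallskip\noindent\emph{Complete graphs.}
The matrices $(\delta_v-\delta_{v'})\otimes(\delta_z-\delta_y)$ span the space of matrices with zero marginals. The set of $\eta\in\tM(K_X)$ with given marginals is convex. So Lemma \ref{lem:cross} gives
$$
\Phi^0(\eta)=\Delta(\eta_\bullet,\eta^\bullet),\qquad\text{where }\Delta(p,q):=\Phi^0(p\otimes q).
$$
This function is $C^2$, and $\Delta(q,q)=0$ because $\theta^0=0$ on $\W(K_X)$.

Let $\kappa:Y\to X$ be onto and $p,q\in\Pcal(Y)$. Define $h$, $g$ and $\Lambda$ by
$$
\bT h=p\otimes q,\qquad \bT g=\kappa_*p\otimes\kappa_*q,\qquad \Lambda(y,y')=\frac{q(y')}{(\kappa_*q)(\kappa y')} .
$$
All normalized rows of $h$ and of $\Lambda g$ equal $q$, so $\hat\D(h,\Lambda g)=0$. By \eqref{eq:nat},
$$
0\le\D(h,\Lambda g)=\Delta(p,q)-\Delta(\kappa_*p,\kappa_*q).
$$
If $p/q$ is constant on fibers, then $h=\Lambda g$ and equality holds.

For joint convexity, take $p_k,q_k\in\Pcal(X)$ and $l_k\in\Pcal(\{0,1\})$ for $k=0,1$. Put $\eta_k=(p_k\otimes l_k)\otimes(q_k\otimes l_k)$ on the complete graph over $X\times\{0,1\}$. The convexity of $\Phi$ and the two properties just proved give
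$$
\Delta\Big(\frac{p_0+p_1}2,\frac{q_0+q_1}2\Big)\le\frac{\Delta(p_0,q_0)+\Delta(p_1,q_1)}2
+c\Big\{\frac{\hat\vp(\eta_0)+\hat\vp(\eta_1)}2-\hat\vp\Big(\frac{\eta_0+\eta_1}2\Big)\Big\}.
$$
Let $l_k\to\delta_k$. The limits of $\eta_0$ and $\eta_1$ occupy disjoint rows, so the expression in braces tends to zero. Hence $\Delta$ is a convex divergence.

\smallskip\noindent\emph{General graphs.}
Let $g\in\tW(G)$ and $\eta=\bT g$. Take a surjection $\sigma:A\to X$ with $|A|\ge|X|+2$, and let $n_y=|\sigma^{-1}(y)|$. Put $f(i,j)=g(\sigma i,\sigma j)/n_{\sigma j}$ if $(\sigma i,\sigma j)\in E$, and $f(i,j)=0$ otherwise. This is a Markov embedding of $g$, so the marginals of $\bT f$ have divergence $\Delta(\eta_\bullet,\eta^\bullet)$. Let $\xi$ be the image of $\bT f$ under $i\mapsto(\sigma i,i)$.

We approach $\xi$ from $\tM(G\times K_A)$ in two ways. First, let $h_n=\Lambda_nf_n$ be as in Lemma \ref{lem:track}. Second, let $h_n'=\Lambda_n'g$ over the projection to $G$, where $\Lambda'_n((x,i),(y,\cdot))$ depends only on $y$ and tends to the uniform distribution on $\sigma^{-1}(y)$. Both $\bT h_n$ and $\bT h_n'$ tend to $\xi$.

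By \eqref{eq:nat}, $\theta^0(h_n')$ is constant. Also $\theta^0(h_n)$ converges, because $\Delta$ is $C^1$ and the marginals of $\bT f$ are positive. It follows that
\begin{align*}
\lim\Phi(h_n)&=\lim\la\theta(h_n),\xi\ra=c\hat\vp(\xi)+\Delta(\eta_\bullet,\eta^\bullet),\\
\lim\Phi(h_n')&=\lim\la\theta(h_n'),\xi\ra=c\hat\vp(\xi)+\Phi^0(g).
\end{align*}
In the inequality $\Phi(h_n)\ge\la\theta(h_k'),\bT h_n\ra$, let $n\to\infty$ and then $k\to\infty$. This gives $\Delta(\eta_\bullet,\eta^\bullet)\ge\Phi^0(g)$. Exchanging the two sequences gives the opposite inequality. This proves \eqref{eq:main}.

\smallskip\noindent\emph{Uniqueness.}
The term $\Delta(\eta_\bullet,\eta^\bullet)$ is non-negative and vanishes on $\W(G)$, so its gradient vanishes there. Hence $\D=c\hat\D$ on $\W(G)$, where $\hat\D$ is Nagaoka's divergence. This determines $c$. The gradient of $\Phi_G$ at a point of $\W(G)$ then determines the linear function, and so $\Delta$ is determined.
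\end{proof}

\begin{rem}\label{rem:sharp}
(1) Convexity cannot be omitted. With $R(x)=\eta_x/\eta^x$, put
$$
\Phi(\eta)=\exp\Big(-\sum_x\frac{\eta^x}{(R(x)-1)^2}\Big)\sum_{R(x)>1,\;R(y)>1}\eta_{xy},
$$
and put $\Phi(\eta)=0$ if some $R(x)=1$. This function is smooth on $\tM(G)$, and all its derivatives vanish where some $R(x)=1$. Differentiation gives $\theta(\Lambda f)=\kappa^*\theta(f)$, so \eqref{eq:mono} holds with equality. The function vanishes with its gradient on $\W(G)$ and is not a function of the marginals. So it is not of the form \eqref{eq:main}.

(2) The theorem fails if periodic graphs are admitted. Let $\Phi_G(\eta)$ be the KL-divergence between the images of $\eta_\bullet$ and $\eta^\bullet$ on the set of cyclic classes of $G$. This is zero for aperiodic graphs and non-linear for the directed $2$-cycle. Clearly $\Phi_{G'}(\eta)\ge\Phi_G(\kappa_*\eta)$. To see that equality holds at $\bT(\Lambda f)$, let $G'$ have period $k$, and let $\nu_j$ be the push-forward of the restriction of $\mu_{\Lambda f}$ to the $j$-th cyclic class of $G'$. Then $\nu_jf=\nu_{j+1}$, so $\nu_j$ is fixed by $f^k$, which is primitive on each cyclic class of $G$. Hence $\nu_j$ is the restriction of $\mu_f$ to a cyclic class, times a constant independent of $j$. This gives the equality, and the proof of Proposition \ref{prop:suff} shows that the family is monotone.
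\end{rem}

\section{Congruent embeddings and branching processes}
On $\tM$ the coarse-graining $\kappa_*$ is defined at every point, whether lumpable or not. It is therefore natural to allow all right inverses of $\kappa_*$ that have the form \eqref{eq:act}.

\begin{dfn}
A positive function $\Lambda$ on $E'$ is a \emph{congruent embedding of $\tW$} over $\kappa$ if $\Lambda f\in\tW(G')$ and $\kappa_*\bT(\Lambda f)=\bT f$ for all $f\in\tW(G)$.
\end{dfn}

The congruent embeddings of \cite{WW} are right inverses of lumping, and they coincide with the Markov embeddings. The present class is larger. For $q\in\Pcal(\Z/n)$ consider, over the first projection $K_{\Z/n\times\Z/n}\to K_{\Z/n}$,
\begin{equation}\label{eq:forecast}
\Lambda_q((x,i),(y,j))=q(i-y).
\end{equation}
This is the transpose of a Markov embedding: the label $i$ is a noisy forecast of the next state $y$. The left eigenvector of $\Lambda_qf$ is $\mu_f(x)/n$, with eigenvalue one. Hence
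\begin{equation}\label{eq:linear}
\bT(\Lambda_qf)_{(x,i),(y,j)}=\frac1n\,(\bT f)_{xy}\,q(i-y),
\end{equation}
and $\Lambda_q$ is congruent. In general it does not map $\W$ into $\W$.

\begin{thm}\label{thm:unique}
For a monotone family $\Phi$ of convex $C^2$ potentials, the following are equivalent:
\begin{enumerate}
\item $\D(\Lambda f,\Lambda g)=\D(f,g)$ for all congruent embeddings $\Lambda$ of $\tW$ and all $f,g$;
\item the same equality holds for the embeddings \eqref{eq:forecast};
\item there is $c\ge0$ such that $\Phi_G-c\bar\vp$ is linear for every $G$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $\Lambda g/\Lambda f=\kappa^*(g/f)$, every $F$-divergence \eqref{eq:F} is invariant under congruent embeddings. So (3) implies (1). Clearly (1) implies (2).

Assume (2). Take $(c,\Delta)$ from Theorem \ref{thm:main} and put $\Gamma=\Delta-c\,\KL$. Up to a linear function, $\Phi-c\bar\vp=\Gamma(\eta_\bullet,\eta^\bullet)$. The Bregman expression of this function is invariant under $\Lambda_q$, and the map $\eta\mapsto\eta'$ given by \eqref{eq:linear} is linear. Hence
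$$
\eta\mapsto\Gamma(\eta'_\bullet,\eta'^\bullet)-\Gamma(\eta_\bullet,\eta^\bullet)
$$
has zero Bregman expression, so it is affine.

Take $\eta_{xy}=a(y-x)/n$ with $a\in\Pcal(\Z/n)$. Then $\eta_\bullet$, $\eta^\bullet$ and $\eta'^\bullet$ are uniform, and $\eta'_\bullet(x,i)=(a*q)(i-x)/n$. Push forward by $(x,i)\mapsto i-x$. We find that $a\mapsto\Gamma(a*q,u)$ is affine, where $u$ is the uniform distribution on $\Z/n$.

This function is continuous on the closed simplex. It equals $\Gamma(q,u)$ at every vertex, and $\Gamma(u,u)=0$ at the barycenter. Thus $\Gamma(q,u)=0$ for all $n$ and $q$. Any pair $(p,p')$ with $p'$ rational is the image of some $(q,u)$ under a map on whose fibers $q$ is constant. Hence $\Gamma(p,p')=0$ for these pairs, and $\Gamma=0$ by continuity.
\end{proof}

We next give statistical models for some of the potentials in Example \ref{ex:csiszar}. Let $\pi$ be a distribution on $\{0,1,2,\dots\}$ with full support, mean one, and all exponential moments finite. Let $\psi(t)=\log\sum_k\pi(k)e^{tk}$, and let $I$ be its Legendre transform on $(0,\infty)$. Put
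$$
\Phi_\pi(\eta)=\hat\vp(\eta)+\sum_x\eta^xI(\eta_x/\eta^x).
$$
For $w\in\W(G)$, the divergence $\D(\cdot,w)$ of this potential is the rate function found in \cite[Theorem 2.1]{DMS}. The following proposition is a short consequence of that work, and interprets $\D$ on all of $\tW\times\tW$.

Given $f\in\tW(G)$, put $t_x=I'(R_f(x))$. Let an individual of type $x$ have $k$ ordered children with probability $\pi(k)e^{kt_x-\psi(t_x)}$. Let their types be independent with law $f(x,\cdot)/R_f(x)$. This branching process has mean matrix $f$, so it is critical. Fix the type $x_0$ of the root, and let $P_f^n$ be the law of the typed family tree conditioned to have $n$ edges.

\begin{prop}\label{prop:tree}
Let $\theta$ and $\D$ belong to $\Phi_\pi$. The laws $P^n_f$ lie in an exponential family with natural parameter $\theta(f)$, whose sufficient statistic is the vector $N$ of edge counts. Moreover,
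$$
\lim_{n\to\infty}\frac1n\KL(P_f^n,P_g^n)=\D(f,g).
$$
If $\pi$ is the Poisson distribution, then $\Phi_\pi=\bar\vp$.
\end{prop}
\begin{proof}
Differentiation gives $\theta(f)_{xy}=\log(f(x,y)/R_f(x))+t_x-\psi(t_y)$. So, before conditioning, a typed tree with offspring numbers $k_v$ has probability
$$
e^{-\psi(t_{x_0})}\,e^{\la\theta(f),N\ra}\prod_v\pi(k_v).
$$
This proves the first assertion.

By \cite[Lemma 3.1]{DMS}, an irreducible critical multitype Galton--Watson tree with finite second moments has $n$ vertices with probability $e^{o(n)}$, along the $n$ for which this probability is positive. Here it is positive for all $n\ge1$. Thus, with $\zeta_n$ the mean of $N/n$ under $P_f^n$,
$$
0\le\tfrac1n\KL(P_f^n,P_g^n)=\la\theta(f)-\theta(g),\zeta_n\ra+o(1).
$$
If $\zeta$ is a limit point of $\zeta_n$, then $g\mapsto\la\theta(g),\zeta\ra$ is maximal at $f$. So $\zeta$ lies in the kernel of the Hessian of $\Phi_\pi$ at $\bT f$. By Example \ref{ex:csiszar}, this kernel is spanned by $\bT f$. Both vectors have mass one, so $\zeta_n\to\bT f$, and the limit formula follows.

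For the Poisson distribution, $I(t)=t\log t-t+1$, which gives $\bar\vp$.
\end{proof}

\section{Discussions}
We determined the monotone convex $C^2$ potentials on the spaces of positive transition measures of aperiodic graphs, and we located Nakajima's potential among them. We close with two comments.

\subsection{Monotonicity and $F$-divergences}
By Theorem \ref{thm:main}, monotonicity under lumping and invariance under Markov embeddings do not force a divergence on $\tW$ to be an $F$-divergence, even if it is a Bregman divergence. Indeed, every $F$-divergence satisfies condition (1) of Theorem \ref{thm:unique}, so only the multiples of $\bar\vp$ can give one. A characterization of the kind proposed in \cite[\S4.1]{Nakajima} therefore needs a further axiom. Within our class, Theorem \ref{thm:unique} supplies it. Proposition \ref{prop:tree} explains part of the remaining freedom: the row sums of $f$ are mean offspring numbers, and a Markov embedding does not alter the way in which offspring numbers are drawn.

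\subsection{Remaining problems}
We have kept the expectation parameters of \cite{Nakajima} as affine coordinates, so our results say nothing about monotone Bregman divergences in other coordinates. Remark \ref{rem:sharp} shows that periodic graphs carry additional monotone potentials, and we have not classified these. It would also be interesting to know which convex divergences $\Delta$, beyond those in Proposition \ref{prop:tree}, arise from natural models of random trees.

\end{document}
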